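# State Evolution for the Generalized Quadratic Equations Model with Deterministic Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message passing for quadratic measurements comes with a state evolution (SE) that has been derived heuristically and tested on Gaussian matrices. We prove an SE that needs no randomness in the matrices. Among deterministic families that are orthonormal, isotropic and bounded, message passing with clipped Jacobians follows the SE of the Gaussian ensemble if and only if one fourth-order trace statistic tends to zero. The theorem covers all centered subgaussian i.i.d. priors and allows discontinuous channels and denoisers. Under Gaussian noise it gives the exact minimum mean square error of every such family, provided the SE fixed point does not jump. For explicit sets of Pauli operators, we determine the optimal fidelity of pure-state reconstruction at every positive noise level and attain it in polynomial time.

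## I. Introduction

Consider the recovery of $x\in\mathbb R^N$ from
$$y_i=Q(z_i,\eta_i),\qquad z_i=x^{\mathsf T}A_ix,\qquad i=1,\dots,M. \tag{1}$$
The $A_i$ are known symmetric matrices, $Q$ is a channel with independent noise $\eta_i$, and $M/N\to\alpha\in(0,\infty)$. Complex Hermitian measurements are included by separating real and imaginary parts.

In applications the matrices are dictated by an instrument.

- **Imaging with partially incoherent light.** The $A_i$ are fixed by the optics [2].
- **Quantum state tomography.** The $A_i$ are Pauli operators, with one nonzero entry per row [3].

The theory, however, relies on random matrices. Wirtinger flow succeeds with $M\ge CN$ Gaussian matrices [4], and its thresholded version exploits sparsity [5]. Parker and Schniter [6] derived message passing for bilinear measurements, and Schülke, Schniter and Zdeborová [7] predicted its performance by the replica method. Rigorous results for matrix sensing with order $N^2$ independent measurements appear in [8], [9].

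Zhu [1] proposed quadratic message passing (QMP) for (1), with a heuristic SE. That SE takes the actual matrices as input and averages over the signal and the noise. This raises the question answered here: **for which fixed matrices does the randomness of the signal suffice for state evolution?**

The closest results concern iterations with a single matrix. Dudeja, Sen and Lu [10] and Wang, Zhong and Fan [11] treat structured matrices with random signs or permutations. Gorini, Jones, Kunisky and Pesenti [12] treat deterministic matrices with polynomial nonlinearities. They give sufficient conditions based on entrywise delocalization. Our condition is a single average, and it is also necessary.

Several ingredients are borrowed. Tree expansions come from [13] and [11], the network bound follows Mingo and Speicher [14], and Gaussian conditioning follows [15]. The surviving networks are analogues of the melonic graphs of random tensor theory [16]. Controlling all graphs by one is the theme of quasirandom graphs [17]. Section IV adapts the area argument of [18] and the spectral start of [19].

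**Organization:** Section II defines the matrices and the algorithm. Section III proves the SE. Section IV applies it to Bayesian estimation and to tomography.

The contributions are as follows.

(i) We characterize the regular deterministic families that obey the Gaussian SE (Theorem 1).

(ii) For each such family, we give an algorithm costing $O(N^3)$ per iteration and a condition under which it is optimal among all estimators (Theorem 2).

(iii) We find the optimal fidelity for explicit Pauli families (Theorem 3).

**Notations:** $\|\cdot\|$ is the Euclidean, operator or $L^2$ norm. For a vector in $\mathbb R^N$ or $\mathbb R^M$, put $|u|=\|u\|/\sqrt N$. We write $\bar u=u-\mathbb Eu$, with the matrices held fixed. $\operatorname{Tr}$ is the trace and $\operatorname{tr}$ the normalized trace. Constants $C$ do not depend on $N$. Limits of random quantities are in probability, and "w.h.p." means with probability tending to one.

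## II. The Clipped QMP Algorithm

### A. Measurement Matrices

For $u,v\in\mathbb R^N$ and $s\in\mathbb R^M$, define
$$A(u,v)=(u^{\mathsf T}A_iv)_{i\le M}=J_uv,\qquad B_s=\sum_is_iA_i,\qquad A^*(s,u)=B_su=J_u^{\mathsf T}s .$$
Call a sequence of families *regular* if it satisfies two conditions.

- **(R1)** $\|(2\operatorname{Tr}A_iA_l)_{i,l}-I\|\to0$, $\ \|\sum_iA_i^2-\frac\alpha2I\|\to0$, and $\sum_i(\operatorname{Tr}A_i)^2=o(N)$.
- **(R2)** $\|B_g\|+\|J_{g'}\|\le C$ w.h.p. for standard Gaussian vectors $g,g'$.

A regular sequence is *quasirandom* if also
$$\chi:=\frac1N\sum_{i_1,i_2,i_3,i_4}\big(\operatorname{Tr}A_{i_1}A_{i_2}A_{i_3}A_{i_4}\big)^2\to0. \tag{2}$$

The *Gaussian family* has independent $A_i$ with $\operatorname{Tr}(A_iX)\sim\mathsf N(0,\|X\|_F^2/N^2)$ for symmetric $X$. Standard net bounds give (R1) and, w.h.p.,
$$|A(u,v)|\le C|u||v|\quad\text{for all }u,v, \tag{3}$$
which implies (R2). Each trace in (2) has variance $O(N^{-4})$. Its mean is $O(1/N)$ and vanishes unless the indices are paired. Thus $\mathbb E\chi=O(1/N)$.

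Deterministic families need not satisfy (3). We use Talagrand's comparison theorem instead [20, Theorems 8.5.5 and 8.6.1]. Suppose a random vector $u$ satisfies $\|\langle u,t\rangle\|_{\psi_2}\le C\|t\|$ for all $t$. For a bounded symmetric set $\mathcal T$, with probability at least $1-2e^{-\tau^2}$,
$$\sup_{t\in\mathcal T}\langle u,t\rangle\le C'\Big(\mathbb E\sup_{t\in\mathcal T}\langle g,t\rangle+\tau\sup_{t\in\mathcal T}\|t\|\Big).$$
Condition (R2) forces $\sup_{\|u\|=\|v\|=1}\|A(u,v)\|\to0$, because $\|B_g\|\ge|\langle g,A(u,v)\rangle|$. Consequently,
$$\|J_u\|,\ \|B_s\|\le C\quad\text{w.h.p. for uniformly subgaussian }u,s, \tag{4}$$
and all moments of these norms are bounded.

### B. Message Updating Rules

Each of the $N$ signal coordinates and $M$ measurement coordinates has an independent *seed*, a standard Gaussian vector of fixed dimension. Let $[J]_L$ be $J$ with its singular values truncated at $L$. A *program* is a fixed finite sequence of steps of three kinds.

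- **(M1)** Apply a square-integrable function to each seed on one side.
- **(M2)** Apply a function of at most linear growth, coordinatewise, to earlier vectors on one side.
- **(M3)** Form $[J_u]_Lv$ or $[J_u]_L^{\mathsf T}s$ from earlier vectors.

The SE replaces each vector by a scalar random variable. It uses Hilbert spaces $\mathcal X,\mathcal Y$ of centered variables, one for each side, and two centered bilinear Gaussian processes. For $U,V\in\mathcal X$ and $S\in\mathcal Y$, the variables $\mathsf Z(U,V)\in\mathcal Y$ and $\mathsf W(S,U)\in\mathcal X$ are independent of the seeds, with
$$\begin{aligned}
\mathbb E\,\mathsf Z(U,V)\mathsf Z(U',V')&=\tfrac12\big(\mathbb E[UU']\,\mathbb E[VV']+\mathbb E[UV']\,\mathbb E[VU']\big),\\
\mathbb E\,\mathsf W(S,U)\mathsf W(S',U')&=\tfrac\alpha2\,\mathbb E[SS']\,\mathbb E[UU'].
\end{aligned} \tag{5}$$
To construct them, start from the centered $L^2$ functions of one seed on each side. Define $\mathsf Z,\mathsf W$ on the available arguments using fresh Gaussians, and adjoin all centered $L^2$ functions of the variables obtained so far. Repeat, and take closures.

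Define $\mathsf A(U,V)\in\mathcal Y$ and $\mathsf A^*(S,U)\in\mathcal X$ by
$$\begin{aligned}
\alpha\mathbb E[S\,\mathsf A(U,V)]&=\mathbb E[V\mathsf A^*(S,U)]=\mathsf t(S,U,V),\\
\mathsf t(S,U,V)&:=\alpha\mathbb E[S\,\mathsf Z(U,V)]+\mathbb E[U\,\mathsf W(S,V)]+\mathbb E[V\,\mathsf W(S,U)].
\end{aligned} \tag{6}$$
By (5), $|\mathsf t|\le(\alpha+\sqrt{2\alpha})\|S\|\|U\|\|V\|$.

The SE of a program performs the same steps, with $\mathsf A$ and $\mathsf A^*$ in (M3). We always require the functions in (M2) to be almost surely continuous at their SE arguments. In (M3) we require centered SE arguments and $L>(\sqrt\alpha+\sqrt2)\|U\|$.

In (6), a function of the seed and finitely many Gaussian variables may be replaced by its linear regression on those variables. Hence, within a program, $\mathsf A-\mathsf Z$ and $\mathsf A^*-\mathsf W$ are linear combinations of arguments of earlier products. These are the Onsager terms.

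### C. Scheduling

Let $(x_j,\omega_j)$ be i.i.d. copies of $(X,\Omega)$, where $X$ is subgaussian, $\mathbb EX=0$ and $\mathbb EX^2=1$. The side information $\omega_j$ is observed and may be constant. The $\eta_i$ are i.i.d. Both $\Omega$ and $\eta$ are finite-dimensional and square-integrable, so all these variables can be generated by (M1). We assume that $Q$ has linear growth and is almost surely continuous at $(Z,\eta)$ for an independent $Z\sim\mathsf N(0,1)$. Quantizers are allowed.

> **Algorithm 1 (clipped QMP).** Set $\hat x^0=f_0(\omega)$, $\hat x^{-1}=0$, $s^{-1}=0$. For $t=0,1,\dots$:
> 1. $J^t=[J_{\hat x^t}]_L$
> 2. $p^t=J^t\hat x^t-a_ts^{t-1}$
> 3. $s^t=g_t(y,p^t)$
> 4. $r^t=(J^t)^{\mathsf T}s^t-b_t\hat x^t-c_t\hat x^{t-1}$
> 5. $\hat x^{t+1}=f_{t+1}(\omega,r^t)$

The denoisers are chosen so that the SE variables $\hat X_t,S_t$ are centered. Put
$$q_t=\mathbb E\hat X_t^2,\quad m_t=\mathbb EX\hat X_t,\quad Z=\mathsf Z(X,X),\quad P_t=\mathsf Z(\hat X_t,\hat X_t),\quad W_t=\mathsf W(S_t,\hat X_t).$$
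Let $\beta_tZ+\beta'_tP_t$ be the regression of $S_t$ on $(Z,P_t)$, and let $\beta''_tW_{t-1}$ be the regression of $\hat X_t$ on $W_{t-1}$. The coefficients are
$$a_t=\beta_t''\,\mathbb E\hat X_t\hat X_{t-1},\qquad b_t=\alpha\beta_t'q_t,\qquad c_t=\tfrac\alpha2\beta_t''\,\mathbb ES_tS_{t-1}.$$

An iteration costs $O(N^3)$, as in [1]. The recursion differs from that of [1] in two ways. It replaces the cavity and linear estimation steps by Onsager terms, as in [6]. It also clips the Jacobian, which compensates for the failure of (3).

## III. State Evolution of Clipped QMP

**Theorem 1.** *For a regular sequence of deterministic families, the following are equivalent.*

(a) *$\chi\to0$.*

(b) *For every program and on each side, the joint empirical distribution of its vectors converges in Wasserstein-2 distance to the law of its SE variables.*

**Corollary 1.** *For a quasirandom family, the empirical distributions of $(z,y,p^t)$ and $(x,\omega,r^t)$ in Algorithm 1 converge in the same sense to the laws of $(Z,Q(Z,\eta),P_t)$ and $(X,\Omega,R_t)$. Here*
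$$(Z,P_t)\sim\mathsf N\left(0,\begin{pmatrix}1&m_t^2\\m_t^2&q_t^2\end{pmatrix}\right),\qquad R_t=\alpha\beta_tm_tX+W_t, \tag{7}$$
*and $W_t\sim\mathsf N(0,\frac\alpha2q_t\mathbb ES_t^2)$ is independent of $(X,\Omega)$.*

Steps 1–6 assume (a) and prove (b). The first three treat polynomial messages, and the next three pass to general ones.

### Step 1) Networks

A *network* is a finite connected multigraph whose edges carry signal or measurement indices. An *$A$-vertex* has one measurement edge and two signal edges, and carries $(A_i)_{jk}$. A *copy vertex* has edges of one type, and carries the indicator that their indices agree. The value of the network is the sum, over all indices, of the product of these entries.

We mark one edge by inserting a matrix $\Theta$. The two ends of that edge may have different types, in which case we set $\operatorname{Tr}\Theta=0$ by convention.

**Lemma 1.** *Let $G$ be a bridgeless network.*

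(a) *Cutting any edge leaves a matrix of bounded operator norm. This remains true with bounded matrices inserted in the edges.*

(b) *Uniformly in $\|\Theta\|\le1$, the value of $G$ is $c_G\operatorname{Tr}\Theta+o(N)$. The constant $c_G$ depends only on the marked network and $\alpha$.*

*Proof.* Suppress copy vertices of degree two. Replace each copy vertex of degree $k\ge4$ by a cycle of $k$ cubic copy vertices. The value is unchanged. Now $G$ is either a single closed edge, for which both claims are clear, or a 2-connected cubic multigraph.

(a) The vertices of a 2-connected graph can be ordered so that the ends of a given edge are first and last, and every other vertex has an earlier and a later neighbor [21]. In this order, the cut network is a product of flattenings of the vertex tensors, tensored with identities. By (R1), every flattening is bounded.

(b) We induct on the number of vertices. If $G$ has parallel edges, let $\mathcal C$ be a cycle of length two. Otherwise use the theorem of Thomassen and Toft [22]: a connected simple graph of minimum degree at least three has an induced cycle $\mathcal C$ whose removal leaves it connected.

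In both cases each vertex of $\mathcal C$ has one outer edge. The remainder $\mathcal R$ is connected, or is just an edge. Gluing two copies of $\mathcal R$ along the outer edges gives a bridgeless network. So $\|\mathcal R\|_F^2=O(N)$ by (a).

For a vertex of $\mathcal C$, let $D_j$ be the slices of its tensor along the outer index, and let $K=\sum_jD_j\otimes D_j$. Then $\|\mathcal C\|_F^2$ is the trace of the product of the $K$'s around the cycle. A factor $\Theta\otimes\Theta$ is included if the mark lies on $\mathcal C$. By (R1), $\|K\|=O(1)$ and $\|K\|_F^2=O(N)$.

At a copy vertex, $K$ is a projection. At an $A$-vertex, $K$ is $\sum_iA_i\otimes A_i$, or the matrix with rows $\operatorname{vec}(A_iA_l)$, or the transpose of the latter. For all three, the Schatten norm satisfies
$$\|K\|_4^4=N\chi,\qquad\text{so}\qquad\|K\|_3^3\le\|K\|_2\|K\|_4^2=o(N).$$
There are three cases.

1. *All vertices of $\mathcal C$ are copy vertices.* Replace $\mathcal C$ by a cubic tree of copy vertices, or by an edge if it has length two. A mark on $\mathcal C$ moves to an outer edge as the diagonal part of $\Theta$. Since $\mathcal R$ is connected, the smaller network is bridgeless.

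2. *$\mathcal C$ consists of two $A$-vertices.* It acts as a bounded matrix $\Theta'$ between its outer edges. If it is unmarked, $\Theta'$ is $\frac12I$ or $\frac\alpha2I$ up to $o(1)$ in norm, and (a) allows this replacement. If it is marked, take $\Theta'$ as the new mark. Either both marks change type, or (R1) gives $\operatorname{Tr}\Theta'=c\operatorname{Tr}\Theta+o(N)$ with $c\in\{\frac12,\frac\alpha2\}$.

3. *Otherwise,* $\mathcal C$ contains an $A$-vertex and its product has at least three factors $K$, after writing $K=K^2$ at a copy vertex if necessary. Hölder's inequality gives $\|\mathcal C\|_F^2=o(N)$. The value of $G$ is at most $\|\mathcal C\|_F\|\mathcal R\|_F=o(N)$ in modulus.

Induction settles the first two cases. ∎

### Step 2) Polynomial Messages

An *expression* is a vector built from the seed components and the all-ones vector by a fixed recipe. The recipe may use linear combinations, entrywise products, and the operations $\overline{A(\bar u,\bar v)}$ and $\overline{A^*(\bar s,\bar u)}$. For an expression $e$, the same recipe with $\mathsf A,\mathsf A^*$ gives a random variable $e_\infty$.

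**Lemma 2.** *For expressions $e,e',u,v,s$:*

(a) *$|\mathbb Ee-c(e)\mathbf 1|\to0$, where $c(e)$ depends only on the recipe and $\alpha$.*

(b) *$\|\operatorname{Cov}(e,e')\|=O(1)$.*

(c) *$|\mathbb EA(\bar u,\bar v)|\to0$ and $|\mathbb EA^*(\bar s,\bar u)|\to0$.*

*Proof.* By multilinearity, take $e$ to be a monomial. It is a rooted tree of alternating copy vertices and $A$-vertices, and each copy vertex carries a product of seed components. Without centering, Wick's formula writes $\mathbb Ee$ as a sum over pairings of these factors. Each pair adds an edge.

There is a centering at every tree edge. By inclusion–exclusion, the centerings delete exactly those pairings in which the factors below some tree edge are paired only among themselves. Likewise, $\operatorname{Cov}(e,e')$ is the sum over the surviving pairings that connect two trees.

In a surviving network, both sides of any bridge contain a root. Indeed, a side without a root would be the whole subtree below a tree edge.

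For (a), there is one root and hence no bridge. Attach at the root a loop marked with an arbitrary diagonal sign matrix. Lemma 1(b) gives $\|\mathbb Ee-c(e)\mathbf 1\|_{\ell^1}=o(N)$. Applying this to the entrywise power $e^4$ shows that $\|\mathbb Ee\|_{\ell^4}^4=O(N)$. Interpolation proves (a).

Joining the two roots by a marked edge removes all bridges, so Lemma 1(a) gives (b). Lemma 1(b) shows that $\operatorname{Cov}(u,v)-cI$, for some constant $c$, and $\operatorname{Cov}(s,u)$ have trace norm $o(N)$. By (b), their Frobenius norms are $o(\sqrt N)$. The means in (c) are the images of these matrices under bounded flattenings, apart from the vector $c(\operatorname{Tr}A_i)_i$. That vector is negligible by (R1). ∎

In particular, the empirical mean of $e$ converges to $c(e)$.

### Step 3) Identification of the Limit

We show that $c(e)=\mathbb Ee_\infty$. By Lemma 2, it suffices to use the Gaussian family.

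Orthonormalize the centered SE arguments of the products in $e$, in order of appearance, dropping dependent ones. This gives interleaved lists $U_1,U_2,\dots$ and $S_1,S_2,\dots$. Each member is a polynomial in the seed and in variables $\mathsf Z_{ab}=\mathsf Z(U_a,U_b)$ or $\mathsf W_{ka}=\mathsf W(S_k,U_a)$ with earlier arguments. We construct vectors of i.i.d. copies of these Gaussian variables. Write $\widetilde U$ for the coordinatewise evaluation of a polynomial $U$ on those vectors.

Go down the lists. Obtain $u_a$ or $s_k$ from $\widetilde U_a$ or $\widetilde S_k$ by empirical Gram–Schmidt, normalized to unit mean square. By the law of large numbers, this changes it by $o(1)$ in $|\cdot|$. Then reveal all new products $A(u_a,u_b)$ and $A^*(s_k,u_a)$.

Consider the component of each new product orthogonal to the vectors listed so far. These components are mutually orthogonal blocks of the Gaussian tensor, and are orthogonal to everything revealed earlier. Conditionally, they are independent Gaussians with the variances (5). Completing them by independent Gaussians in the finitely many missing directions defines $\widetilde{\mathsf Z}_{ab}$ and $\widetilde{\mathsf W}_{ka}$.

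The remaining components are determined by the numbers $N^{-1}s_k^{\mathsf T}A(u_a,u_b)$. To evaluate one, pair the latest of its three vectors with the product of the other two.

- If $s_k$ is latest, the limit is $\alpha\mathbb E[S_k\mathsf Z_{ab}]$.
- If $u_a$ is latest and $b\ne a$, the limit is $\mathbb E[U_a\mathsf W_{kb}]$.
- If $u_a=u_b$ is latest, the number is a fresh Gaussian of variance $O(1/N)$.

Each limit equals $\mathsf t(S_k,U_a,U_b)$, because the other terms of (6) vanish by independence. The same independence puts $\mathsf A(U_a,U_b)-\mathsf Z_{ab}$ and $\mathsf A^*(S_k,U_a)-\mathsf W_{ka}$ in the span of the variables listed at that time. Therefore each revealed product is within $o(1)$ of the coordinatewise evaluation of its SE variable.

Induction over the recipe now gives $|e-\widetilde{e_\infty}|\to0$. Bilinear steps use (3) and Lemma 2(a),(c). Entrywise products use the boundedness of all empirical moments. Hence $c(e)=\mathbb Ee_\infty$.

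### Step 4) Coordinatewise Maps

By the description of the Onsager terms in Section II-B, the variables $e_\infty$ are the polynomials in the seed and in the variables $\mathsf Z,\mathsf W$ with polynomial arguments. They are therefore dense in $L^2$. The method of moments applies to their Gaussian generators. So joint empirical laws of expressions converge in Wasserstein-2 distance.

Say that a random vector $u$ *represents* $U$, written $u\rightsquigarrow U$, if for every $\varepsilon>0$ some expression $e$ satisfies
$$\|U-e_\infty\|\le\varepsilon,\qquad\limsup_N\mathbb P(|u-e|>\varepsilon)\le\varepsilon.$$
This relation is linear and closed under approximation. It implies joint Wasserstein-2 convergence. It remains to show that (M1)–(M3) preserve it.

For (M1), use polynomial approximation and the law of large numbers. For a Lipschitz $f$ in (M2), first replace its arguments by expressions $e$. Choose an expression $h$ with $h_\infty$ close to $f(e_\infty)$. Convergence of empirical laws makes $|f(e)-h|$ small. For a general $f$, choose a Lipschitz $f'$ close to $f$ in $L^2$ of the SE law. Almost sure continuity and linear growth make the empirical mean of $(f-f')^2$ converge to its SE value.

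### Step 5) A Dense Class with Bounded Jacobians

Call a vector *tame* if it is a mean-zero function of the seeds whose Euclidean Lipschitz constant is bounded in $N$. Tame vectors are uniformly subgaussian, so (4) applies to them.

We first record a fact about means. If $\mu$ is deterministic, $u^\circ$ is tame, and $\mu+u^\circ$ represents a centered variable, then
$$|\mu|\to0. \tag{8}$$
Indeed, $u^\circ$ and any centered expression $\bar e$ have bounded covariance. Their components along $\mu$ are thus $O(1)$ in probability, and $|\mu|\le|\mu+u^\circ-\bar e|+o(1)$.

**Lemma 3.** *For tame representatives, the unclipped products $A(u,v)$ and $A^*(s,u)$ represent $\mathsf A(U,V)$ and $\mathsf A^*(S,U)$. Variables with tame representatives are dense in $\mathcal X$ and $\mathcal Y$.*

*Proof.* Let $p=A(u,v)$. For two values $\xi,\xi'$ of the seeds,
$$p(\xi)-p(\xi')=J_{v(\xi)}\big(u(\xi)-u(\xi')\big)+J_{u(\xi')}\big(v(\xi)-v(\xi')\big).$$
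So $p$ is Lipschitz on the event in (4). By Kirszbraun's extension theorem, w.h.p. $p=\mu+p^\circ$, where $p^\circ$ is tame and $\mu$ is deterministic. Also $|\mu|=O(1)$, since $|p|$ and $|p^\circ|$ are bounded in probability.

Choose centered expressions $u',v'$ approximating $u,v$, and put $p'=A(u',v')$. Since $p-p'=J_v(u-u')+A(u',v-v')$,
$$|p-p'|^2\le C|p-p'|\,|u-u'|+|A^*(p-p',u')|\,|v-v'|. \tag{9}$$
Moreover,
$$|A^*(p-p',u')|\le\|B_{p^\circ}\|\,|u'|+|B_{\mu-\mathbb Ep'}u'|+|A^*(\overline{p'},u')|.$$
The first term is bounded by (4). The second has mean square at most $C\|\operatorname{Cov}(u')\|\,|\mu-\mathbb Ep'|^2$, and $|\mathbb Ep'|\to0$. The third converges to a number at most $C\|u'_\infty\|^2\|v'_\infty\|$.

These asymptotic bounds depend on $u'$, but are uniform over $v'$ with $\|v'_\infty\|\le\|V\|+1$. Choosing $u'$ first and $v'$ afterwards makes (9) arbitrarily small. Thus $p\rightsquigarrow\mathsf A(U,V)$. By (8), $p^\circ$ is a tame representative of the same variable.

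The proof for $A^*$ is identical, starting from
$$A^*(s,u)-A^*(s',u')=B_s(u-u')+A^*(s-s',u').$$

The variables with tame representatives include the seeds and are closed under $\mathsf A,\mathsf A^*$. By Step 4 and (8), they are also closed under centered Lipschitz functions. Their closure therefore contains all centered $L^2$ functions of its members and is closed under $\mathsf A,\mathsf A^*$. It contains every centered $e_\infty$, so it is the whole space. ∎

### Step 6) Clipping

Let $u\rightsquigarrow U\in\mathcal X$ be arbitrary. Define
$$H(s,v)=(J_uv,\ J_u^{\mathsf T}s),\qquad\mathsf H(S,V)=\big(\mathsf A(U,V),\ \mathsf A^*(S,U)\big).$$
Give $\mathcal Y\oplus\mathcal X$ the squared norm $\alpha\mathbb ES^2+\mathbb EV^2$. Then $\|\mathsf H\|\le(\sqrt\alpha+\sqrt2)\|U\|<L$.

Let $h=(s,v)\rightsquigarrow\mathsf h$ be tame. Then $Hh=(J_vu,B_su)$, and both matrices acting on $u$ are bounded. Approximating $u$ by tame vectors and using Lemma 3 gives $Hh\rightsquigarrow\mathsf{Hh}$.

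Let $\Pi$ be the spectral projection of the symmetric matrix $H$ outside $[-L,L]$. Let $b\le1$ be the least constant such that
$$|\Pi h|\le b\|\mathsf h\|+o(1)\quad\text{whenever }h\rightsquigarrow\mathsf h .$$
For tame $h$,
$$L|\Pi h|\le|\Pi Hh|\le b\|\mathsf H\|\|\mathsf h\|+o(1).$$
By density, $Lb\le b\|\mathsf H\|$. Hence $b=0$.

For tame $h$ it follows that $|([H]_L-H)h|\le|\Pi Hh|\to0$, so $[H]_Lh\rightsquigarrow\mathsf{Hh}$. Since $\|[H]_L\|\le L$, density extends this to every represented $h$. This proves (M3), and with it (a)⇒(b).

### Step 7) Necessity

Take independent Gaussian seed vectors $g,g'\in\mathbb R^N$ and $s_1,s_2,s_3\in\mathbb R^M$. Put
$$p=A(g,B_{s_1}B_{s_2}B_{s_3}g),\qquad p'=A(g',B_{s_1}B_{s_2}B_{s_3}g').$$
Then $\mathbb E\langle p,p'\rangle/N=\chi$, and $\langle p,p'\rangle/N$ is uniformly integrable by (4).

Given the $s_k$, the vectors $g$, $B_{s_3}g$ and $B_{s_2}B_{s_3}g$ are Gaussian, with bounded covariance w.h.p. So a program with large $L$ computes $p,p'$ exactly, w.h.p. All its Onsager terms vanish by (5). Its SE outputs are $\mathsf Z(G,V)$ and $\mathsf Z(G',V')$, where $V,V'$ are values of $\mathsf W$ and hence orthogonal to the seeds $G,G'$. These outputs are uncorrelated. Thus (b) forces $\chi\to0$, and Theorem 1 is proved. ∎

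### Step 8) Proof of Corollary 1

By (4), $z=[J_x]_{L'}x$ w.h.p. for large $L'$. So the measurement process followed by Algorithm 1 is a program. Since $X$ is independent of $\mathsf W$, we have $\mathsf A(X,X)=Z$. Inductively, (5), (6) and the regressions give
$$\mathsf A(\hat X_t,\hat X_t)=P_t+a_tS_{t-1},\qquad\mathsf A^*(S_t,\hat X_t)=W_t+\alpha\beta_tm_tX+b_t\hat X_t+c_t\hat X_{t-1}.$$
Subtracting the Onsager terms gives (7). ∎

## IV. Applications and Discussion

### A. Bayesian Estimation

Let $G$ be an independent standard Gaussian. Let $\operatorname{mmse}(r)$ be the least mean square error for estimating $X$ from $(\Omega,\sqrt rX+G)$. For $\theta\in[0,1)$, write $Z=P+\sqrt{1-\theta}\,G$ with $P\sim\mathsf N(0,\theta)$, and put $Y=Q(Z,\eta)$. Define
$$\mathcal J(\theta)=\frac{\mathbb E\big(\mathbb E[G\mid Y,P]\big)^2}{1-\theta},\qquad F(q)=1-\operatorname{mmse}\big(2\alpha q\,\mathcal J(q^2)\big).$$
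Let $q_*=\inf\{q\in[0,1):F(q)\le q\}$, with $q_*=1$ if the set is empty.

For the Gaussian channel $y=\sqrt\lambda z+\eta$ with unit noise, $\mathcal J(\theta)=\lambda/(1+\lambda(1-\theta))$. Write $q_*(\lambda,\gamma)$ for the value of $q_*$ when an independent observation $\sqrt\gamma X+G'$ is added to $\Omega$.

**Theorem 2.** *Let the family be quasirandom.*

(a) *For every $\varepsilon>0$, Algorithm 1 with suitable denoisers and a fixed number of iterations has $|\hat x^t-x|^2\le1-q_*+\varepsilon$ w.h.p.*

(b) *For the Gaussian channel, suppose $q_*(\cdot,\cdot)$ is continuous on the path $([0,\lambda]\times\{0\})\cup(\{\lambda\}\times[0,\infty))$. Then*
$$\mathbb E\big|x-\mathbb E[x\mid y,\omega]\big|^2\to1-q_*(\lambda,0).$$

*Proof.* (a) Call $q$ reachable if some run has $m_t=q_t=q$. Its limiting error is then $1-q$. By (7), the choice $S_t=\mathbb E[G\mid Y,P_t]$ gives $R_t$ the signal-to-noise ratio $2\alpha q\mathcal J(q^2)$. Approximate this function and the posterior mean of $X$ by centered Lipschitz functions, and rescale the latter. Values arbitrarily close to $F(q)$ are then reachable.

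The function $\mathcal J$ is the supremum of $(2\mathbb E[gG]-\mathbb Eg^2)/(1-\theta)$ over bounded Lipschitz $g(Y,P)$. Each of these is continuous in $\theta$, so $F$ is lower semicontinuous. If the supremum $q$ of the reachable values were below $q_*$, then $F(q)>q$ would give a larger reachable value.

(b) Let $I_N(\lambda,\gamma)=N^{-1}I(x;y,\sqrt\gamma x+g\mid\omega)$. Let $D_N(\gamma)$ be the corresponding normalized minimum mean square error of $x$. Put $\iota(r)=\frac12\int_0^r\operatorname{mmse}$ and
$$i(\lambda,\gamma)=\frac\alpha2\log\big(1+\lambda(1-q^2)\big)+\iota(\gamma+r)-\frac r2(1-q),$$
evaluated at $q=q_*(\lambda,\gamma)$ and $r=2\alpha q\mathcal J(q^2)$.

The right side is stationary in $(q,r)$. Both are continuous and monotone along the path, so along it
$$di=\frac\alpha2\,\frac{1-q^2}{1+\lambda(1-q^2)}\,d\lambda+\frac{1-q}2\,d\gamma.$$
By the I-MMSE identity [23], $\partial_\lambda I_N$ and $\partial_\gamma I_N$ are half the least mean square errors of $z$ and $x$ in the norm $|\cdot|$. Estimate $x$ as in (a), and estimate $z$ linearly from $(y,p^t)$. Projecting these estimates onto a large ball makes their errors uniformly integrable. Corollary 1 then gives
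$$\limsup I_N(\lambda,0)\le i(\lambda,0),\qquad\limsup D_N(\gamma)\le1-q_*(\lambda,\gamma). \tag{10}$$
Also $I_N(\lambda,\Gamma)\ge\iota(\Gamma)$. Therefore
$$\liminf_N\frac12\int_0^\Gamma\big(D_N(\gamma)-1+q_*(\lambda,\gamma)\big)d\gamma\ge\iota(\Gamma)-i(\lambda,\Gamma).$$
The right side tends to zero as $\Gamma\to\infty$, because $r\le2\alpha\lambda$ and $\operatorname{mmse}(\Gamma)\le1/\Gamma$. With (10), this shows that $\int_0^\delta D_N\to\int_0^\delta(1-q_*)$ for every $\delta>0$. Since $D_N$ is nonincreasing, letting $\delta\to0$ gives the matching lower bound on $D_N(0)$. ∎

The 0–1 and uniform priors of [1] have nonzero mean. They are covered, after normalization, by replacing $A_i$ with $DA_iD$, where $D$ is one known diagonal matrix of random signs. The signal $Dx$ is then centered, with side information $\omega_j=D_{jj}$.

### B. Tomography with Explicit Pauli Operators

This application uses no side information. Let $d=2^n$. Label the Hermitian Pauli operators $P_v$ by $v=(a,b)\in\mathbb F_2^n\times\mathbb F_2^n$. They satisfy
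$$P_vP_{v'}=(-1)^{[v,v']}P_{v'}P_v,\qquad[v,v']=a\cdot b'+a'\cdot b.$$
Let $\mathcal S$ be a set of $M$ nonzero labels, with $M/d\to\kappa>0$. Let $A_v$ be $P_v/(2\sqrt d)$ acting on $\mathbb C^d=\mathbb R^N$, so that $\alpha=\kappa/2$.

The signal is standard Gaussian in $\mathbb R^N$, and $\psi=x/\|x\|$ is a Haar-random pure state. We observe $y_v=z_v+\sqrt\Delta\,\eta_v$ with standard Gaussian noise. Assume that, for some $\delta\in(0,1]$:

- **(P1)** Every nonzero label equals $v+v'$ for at most $d^{1-\delta}$ pairs in $\mathcal S$.
- **(P2)** $\big|\sum_{v\in\mathcal S}(-1)^{[w,v]+e\,a\cdot b}\big|\le d^{1-\delta}$ for all $(w,e)\in\mathbb F_2^{2n}\times\mathbb F_2$ other than $(0,0)$.

The case $e=0$ is the small-bias condition used by Ambainis and Smith [24].

**Theorem 3.** *Under (P1) and (P2), the family is quasirandom. For $\Delta>0$,*
$$\sup_{\hat\psi}\ \mathbb E\,|\langle\hat\psi(y),\psi\rangle|^2\ \longrightarrow\ \mathcal F=\max\Big\{0,\ \frac{\kappa-\sqrt{(\kappa-2)^2+4\Delta}}2\Big\},$$
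*where the supremum is over all unit-vector estimators. For $\Delta\ge0$ and $\varepsilon>0$, a spectral start followed by a fixed number of iterations of Algorithm 1 attains fidelity at least $\mathcal F-\varepsilon$ w.h.p.*

**Explicit sets.** Use dual bases to identify $a,b$ with elements of $\mathbb F_d$, so that $a\cdot b$ is the field trace of $ab$. Take an additive subgroup $\mathcal H$ of fixed index $2^k$ and a set $\Lambda\subset\mathbb F_d^\times$ of fixed size. Put
$$\mathcal S=\{(a,\lambda a^5):\ a\ne0,\ a^7\in\mathcal H,\ \lambda\in\Lambda\}.$$
Each count in (P1) is at most $5|\Lambda|^2$, by counting roots. Expanding the condition $a^7\in\mathcal H$ reduces (P2) to character sums of nonzero polynomials of the form $ha^7+w'a^5+e\sqrt\lambda\,a^3+w''a$. A polynomial of odd degree $m$ has character sum at most $(m-1)\sqrt d$ in modulus [25]. Thus any $\delta<1/2$ works for large $d$, and $\kappa=|\Lambda|2^{-k}$.

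Condition (2) does not follow from regularity. The nonidentity Pauli operators on the first half of the qubits form a regular family. A constant fraction of their triples extend to a quadruple with product $\pm I$, so $\chi\not\to0$.

The proof of Theorem 3 uses two norm estimates.

**Lemma 4.** *Let $X=\sum_kg_kH_k$ be a Hermitian Gaussian matrix of size $D$, and let $\mathcal E(B)=\sum_kH_kBH_k$. Suppose $\|\mathcal E(I)\|\le C$ and $\mathcal E=\mathcal E_0+\mathcal E_1$, where*
$$\|\mathcal E_0(B)\|_F\le D^{-c}\|B\|_F,\qquad\|\mathcal E_1(B)\|\le C\operatorname{tr}|B|$$
*for some $c>0$. Then $\|X\|\le C'$ w.h.p.*

*Proof.* The map $\mathcal E_0$ is bounded for the operator norm. By Riesz–Thorin interpolation, its norm on the Schatten $q$-class is at most $CD^{-2c/q}$ for $q\ge2$.

Put $\tau_k=\operatorname{tr}|X|^k$ and $n_k=\max(1,\mathbb E\tau_k)$. For even $\ell\le\log D$, Gaussian integration by parts, the symmetry $k\leftrightarrow\ell-k$ and Hölder's inequality give
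$$\mathbb E\tau_{\ell+2}=\sum_{k=0}^\ell\mathbb E\operatorname{tr}\big[X^{\ell-k}\mathcal E(X^k)\big]\le C\sum_{k\le\ell/2}\big(e^{-2ck}\,\mathbb E\tau_\ell+\mathbb E\tau_k\tau_{\ell-k}\big).$$
Each $\tau_k^{1/k}$ is Lipschitz in $g$, with squared constant at most
$$\sup_{\|u\|=1}u^*\mathcal E(uu^*)u\le D^{-c}+C/D.$$
Gaussian concentration gives $\mathbb E\tau_k\tau_{\ell-k}\le2n_kn_{\ell-k}$ for large $D$.

Since $n_k$ is nondecreasing, $n_{\ell+1}\le C\sum_{k\le\ell}n_kn_{\ell-k}$ for all $\ell\le\log D$. This Catalan recursion gives $n_\ell\le(4C)^\ell$. Apply Markov's inequality with $\ell\approx\log D$. ∎

**Lemma 5.** *Let $T=2B_y=d^{-1/2}\sum_{v\in\mathcal S}y_vP_v$ and $\sigma^2=\kappa(1+\Delta)$. Then*
$$T=\frac M{2d^2}xx^*+T_0,\qquad\|T_0\|\le2\sigma+o(1).$$

*Proof.* Put $g=x/\sqrt2$ and
$$\mu=\frac{\mathbf 1_{\mathcal S}}d-\frac M{d^3},\qquad\nu=d\mu^2+\frac{\Delta\mathbf 1_{\mathcal S}}d,\qquad\mu_+=\frac{\mathbf 1_{\mathcal S}}d+\frac1{d^2}.$$
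Then $|\mu|,\nu\le C\mu_+$, and $\sigma_d^2:=\sum_v\nu(v)\to\sigma^2$. Expanding $gg^*$ in the Pauli basis gives
$$T_0=\sum_v\mu(v)(g^*P_vg)P_v+\sqrt{\Delta/d}\sum_{v\in\mathcal S}\eta_vP_v.$$

*Character sums.* Let $E$ be a symmetric $R\times R$ matrix over $\mathbb F_2$ with zero diagonal. For $\phi\in\{\mu,\nu\}$ and arbitrary labels $w_k$, define
$$\Sigma(\phi)=\sum_{v_1,\dots,v_R}(-1)^{\sum_{k<l}E_{kl}[v_k,v_l]}\prod_k\phi(v_k)(-1)^{[w_k,v_k]}.$$
Choose disjoint index sets $I,J$ of largest size $\rho$ such that $E_{IJ}$ is invertible.

Fix the labels outside $I\cup J$, and apply Cauchy–Schwarz in $v_I$ with weights $\mu_+$. The square of the remaining sum is at most
$$C^\rho\sum_{v_J,v'_J}\mu_+^{\otimes\rho}(v_J)\,\mu_+^{\otimes\rho}(v'_J)\prod_{k\in I}\big|\hat\mu_+\big((E_{IJ}(v_J+v'_J))_k\big)\big|,$$
where $\hat\mu_+(w)=\sum_v\mu_+(v)(-1)^{[w,v]}$. By (P2), a factor is at most $Cd^{-\delta}$ unless its argument is zero. Requiring $t$ given arguments to vanish determines $t$ of the labels, and so costs $(C/d)^t$. Hence
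$$|\Sigma(\phi)|\le\|\phi\|_{\ell^1}^{R-2\rho}\,(Cd^{-\delta/2})^\rho. \tag{11}$$

By maximality of $\rho$, the matrix $K=E_{\cdot J}E_{IJ}^{-1}E_{I\cdot}$ agrees with $E$ at all distinct $k,l\notin I\cup J$. One consequence is
$$h(E):=\min_{D\text{ diagonal}}\operatorname{rank}(E+D)\le5\rho.$$
Another is that the quadratic phase on these indices equals $\sum_{k,l}K_{kl}\,a_k\cdot b_l+\sum_kK_{kk}\,a_k\cdot b_k$. The first sum consists of at most $\rho$ inner products of linear forms. The Fourier expansion of $(-1)^{a\cdot b}$ has $\ell^1$ norm $d$.

After expanding each inner product, the sum factorizes over $k\notin I\cup J$. For $\phi=\mu$, each factor is at most $Cd^{-\delta}$, by (P2) and $\sum_v\mu(v)=0$. Thus $|\Sigma(\mu)|\le C^Rd^{\rho-\delta(R-2\rho)}$. Combining this with (11), there is $\epsilon>0$ such that, for large $d$,
$$|\Sigma(\mu)|\le C^Rd^{-\epsilon R},\qquad|\Sigma(\nu)|\le\sigma_d^{2R}d^{-\epsilon h(E)}. \tag{12}$$

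*Moments.* Take an even $\ell\approx\log^2d$. Wick's formula writes $\mathbb E\operatorname{tr}T_0^\ell$ as a sum over permutations of the $\ell$ positions, with the noise pairings merged into the 2-cycles. A 2-cycle has one label, of weight $\nu(v)$. Any other cycle has weight $d\,\mathbf 1\{\sum v_k=0\}\prod\mu(v_k)$.

Reordering $P_{v_1}\cdots P_{v_\ell}$ into the reversed cycles cancels the phases of the cycle traces. It leaves a sign of the form in $\Sigma$. Between two 2-cycles, the coefficient of this sign is one exactly when they cross.

Suppose $R$ positions lie outside the 2-cycles and form $j$ cycles. Let $h$ be $h(E)$ for the crossing matrix of the 2-cycles. By (P1), a cycle of length $r\ne2$ has total absolute weight at most $C^rd^{-\delta}$. Bounding those cycles absolutely and applying (12) to the 2-cycles bounds the term by
$$\sigma_d^{\ell-R}C^Rd^{-\delta j-\epsilon h}.$$
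Alternatively, expand the $j$ constraints in characters and apply (12) to the $R$ labels. This gives $\sigma_d^{\ell-R}C^Rd^{j-\epsilon R}$. A weighted geometric mean eliminates $j$, and bounds the term by $\sigma_d^{\ell-R}C^Rd^{-\epsilon'(R+h)}$ for some $\epsilon'>0$.

To sum over pairings, let $t$ be the largest power of two below $d^{\epsilon'}$. The normalized $t\times t$ real Gaussian Wigner matrix $G_t$ has independent Pauli coefficients of variance $(1+(-1)^{a\cdot b})/t^2$. Averaging over its labels gives, for $2p\le\ell$,
$$\sum_{\text{pairings of }2p}t^{-h}\le\sum_{\text{pairings}}\ \sum_{D\text{ diagonal}}t^{-\operatorname{rank}(E+D)}=\mathbb E\operatorname{tr}G_t^{2p}\le(2+o(1))^{2p}.$$
There are at most $\ell^R$ choices for the other cycles. Summing over $R$ gives $\mathbb E\operatorname{tr}T_0^\ell\le2(2\sigma+o(1))^\ell$. Markov's inequality finishes the proof. ∎

*Proof of Theorem 3.*

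*Quasirandomness.* Condition (R1) follows from the orthogonality of the Pauli operators and $P_v^2=I$. A trace in (2) is $O(1/d)$ and vanishes unless the four labels sum to zero. So (P1) gives $\chi=O(d^{-\delta})$.

For $B_g$, the map $\mathcal E$ of Lemma 4 is diagonal in the Pauli basis. By (P2), it is $O(d^{-\delta})$ away from the identity.

For $J_g$, use the Hermitian dilation of the matrix with columns $P_vg/\sqrt d$. Up to a constant, its map $\mathcal E$ consists of $B\mapsto d^{-1}\sum_{v,v'}B_{vv'}P_vP_{v'}$ and its adjoint. The terms with $v=v'$ form $\mathcal E_1$. By (P1), the rest has norm $O(d^{-\delta/2})$ for the Frobenius norm. Lemma 4 now gives (R2).

*Achievability.* We may assume $\kappa>1+\Delta$, since otherwise $\mathcal F=0$. By Lemma 5, $\|T\|=O(1)$. For tame $u\rightsquigarrow U$, Step 6 and (4) give
$$Tu=2J_u^{\mathsf T}y\rightsquigarrow\mathsf TU:=2\mathsf A^*(Y,U).$$
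Density extends this to every represented $u$. Polynomial approximation then gives $f(T)x\rightsquigarrow f(\mathsf T)X$ for continuous $f$. By (5) and (6),
$$\mathsf TU=\sigma(\mathsf L+\mathsf L^*)U+\kappa\,\mathbb E[XU]\,X,\qquad\mathsf LU=\tfrac2\sigma\mathsf W(Y,U).$$
Here $\mathsf L$ is an isometry whose range is orthogonal to $X$. The only spectrum of $\mathsf T$ above $2\sigma$ is the eigenvalue $\kappa+\sigma^2/\kappa$. The projection of $X$ on its eigenvector is
$$\hat X_0=q_0\sum_{k\ge0}(\sigma/\kappa)^k\mathsf L^kX=q_0X+\tfrac2\kappa\mathsf W(Y,\hat X_0),\qquad q_0=1-\frac{1+\Delta}\kappa. \tag{13}$$

Choose $f$ equal to one at this eigenvalue and zero up to a point slightly above $2\sigma$. By Lemma 5, $f(T)$ has complex rank at most one w.h.p. So the top eigenvector $\hat x^0$ of $T$, scaled to $|\hat x^0|^2=q_0$, represents $\hat X_0$ up to a global phase.

Equation (13) has the form of an iterate with $S_{-1}=Y$ and $\hat X_{-1}=\hat X_0$. Run Algorithm 1 with $s^{-1}=y$, $\hat x^{-1}=\hat x^0$, $g_t=y-p^t$, and the linear posterior means as $f_t$. This iteration commutes with global phases. Steps 6 and 8 give $m_t=q_t$ and
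$$\frac{q_{t+1}}{1-q_{t+1}}=\frac{\kappa q_t}{\Delta+1-q_t^2}.$$
The recursion is monotone and converges to $\mathcal F$. The fidelity at step $t$ is at least $q_t-o(1)$.

*Converse.* Add the side information $\omega=\sqrt\gamma x+g$ with $\gamma>0$. The fixed point equation becomes
$$1=\gamma\,\frac{1-q}q+\frac\kappa{\Delta/(1-q)+1+q}.$$
Its right side is strictly decreasing in $q$. So the solution $q(\gamma)$ is unique and continuous in the parameters, and Theorem 2(b) applies.

If $\hat\psi(y)$ has mean fidelity $\mathcal F'$, then the estimate $\hat\psi\hat\psi^*\omega/\sqrt\gamma$ has normalized mean square error $1-\mathcal F'+o(1)$. Hence $\mathcal F'\le q(\gamma)+o(1)$. Finally, $q(\gamma)\to\mathcal F$ as $\gamma\downarrow0$. ∎

## V. Conclusion

For regular families of quadratic measurements, the randomness of the signal produces the Gaussian state evolution exactly when the statistic (2) vanishes. This gives exact error predictions for fixed matrices. For explicit Pauli sets it gives an efficient method that is asymptotically optimal at every positive noise level.

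The results concern a fixed number of iterations and separable denoisers. They do not assert the particular SE formulas of [1], and they do not cover its image denoisers. The minimum mean square error of a deterministic family beyond a jump of the SE fixed point remains open.
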